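# A short proof of the error estimates for the shrinking projection method with resolvents on CAT(1) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Kimura's theorem on minimizing a convex function by the shrinking projection method with errors. The setting is a complete CAT(1) space in which all distances are less than $\pi/2$ and the metric half-spaces are convex. The proof rests on the Pythagorean inequality for nearest points and on one elementary inequality for the resolvent, both derived here in a few lines. The estimate of the function values needs a smallness condition on the errors, which is tacit in the original proof. We obtain a slightly better estimate under this condition, and we show that the condition cannot simply be omitted.

## 1 Introduction

A convex minimization problem can be treated as a fixed point problem for a resolvent, so iterative schemes for fixed points also produce minimizers. Among the strongly convergent schemes is the shrinking projection method, which goes back to the following result.

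**Theorem 1** (Takahashi, Takeuchi, and Kubota [12]). *Suppose that $C$ is a nonempty closed convex subset of a real Hilbert space $H$ and that a nonexpansive mapping $T:C\to C$ has a fixed point. Take $u\in H$ and numbers $0\le\alpha_n\le a<1$. Starting from $C_1=C$ and $x_1=P_Cu$, put*

$$
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}u,
$$

*where $P_K$ denotes the metric projection onto $K$. Then $x_n\to P_{\operatorname{Fix}T}u$ in norm.*

Versions that allow nonsummable errors in the projections are known in Hadamard spaces [6] and in certain Banach spaces [5]. Kimura [7, Theorem 2] treated the resolvent $J_f$ of a convex function $f$ on a CAT(1) space. He bounded the upper limits of $d(x_n,J_fx_n)$ and $f(J_fx_n)$, and proved convergence when the errors tend to zero. The purpose of this note is to simplify his proof.

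Most of the work in [7] goes into the bound for $f(J_fx_n)$. The spherical comparison inequality is inserted into the definition of the resolvent, and a trigonometric computation follows. Kimura and Kohsaka [9, Lemma 3.1] and Espínola and Nicolae [4, Lemma 3.1] prove resolvent inequalities that could be quoted at this step, but their proofs consist of the same computation. The argument in [7] also takes the quasinonexpansiveness of $J_f$ from [8], and uses without proof the convergence of the exact projections, for which see [10].

We avoid this computation altogether: the function values are controlled by convexity and the triangle inequality, without curvature. A single Pythagorean inequality then gives the quasinonexpansiveness of $J_f$, the distance between the exact and inexact projections, and the convergence of the exact projections. The only property of the resolvent that we quote is that it is well defined.

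The scheme and the way of bounding $d(x_n,J_fx_n)$ are those of [7], and the individual tools have precedents. Lemma 2 is a known property of metric projections; see [3, Proposition 3.5] and [4, Section 2]. That a proximal point is the nearest point of the segment joining it to a minimizer is used by Lauster and Luke [11, Section 4]. The second half of Lemma 3 adapts the slope estimate of Ambrosio, Gigli, and Savaré [1, Lemma 3.1.3 and Theorem 2.4.9]. Our contribution is to reduce the whole theorem to these observations.

One point in the statement of [7] needs correction. In the notation of Theorem 4 below, its bound for the function values is $\pi(\sec^2\rho+1)\sin(\rho/2)$, printed with no restriction on $\rho$. This expression can be undefined or negative, and the passage to the upper limit in [7] is justified only for $\rho<\pi/2$. We state this condition explicitly. The other assertions are proved with no additional condition.

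## 2 Preliminaries

Throughout, $X$ is a complete CAT(1) space [2] that is *admissible*, meaning that $d(v,w)<\pi/2$ for all $v,w\in X$. Any two points $x,y$ are joined by a unique geodesic segment $[x,y]$. For $\alpha\in[0,1]$, the symbol $\alpha x\oplus(1-\alpha)y$ stands for the point of $[x,y]$ at distance $(1-\alpha)d(x,y)$ from $x$.

We use the CAT(1) condition in its standard form [10, Corollary 2.2]: if $x,y,z\in X$, $w\in[x,y]$, $l=d(x,y)$, and $t=d(x,w)$, then

$$
\cos d(w,z)\sin l\ge\cos d(x,z)\sin(l-t)+\cos d(y,z)\sin t. \tag{1}
$$

Since $\sin(l-t)+\sin t\ge\sin l$, it follows that $d(w,z)\le\max\{d(x,z),d(y,z)\}$. In other words, closed balls are convex.

Every nonempty closed convex set $C\subset X$ contains a unique point $P_Cx$ nearest to a given $x\in X$ [3, Proposition 3.5]. Nearest points satisfy the following Pythagorean inequality.

**Lemma 2.** *Let $C\subset X$ be convex, and let $p$ be a point of $C$ nearest to $x\in X$. Then*

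$$
\cos d(x,z)\le\cos d(x,p)\cos d(p,z)\qquad(z\in C).
$$

*Proof.* We may assume that $l=d(p,z)>0$. For $0\le t\le l$, the point of $[p,z]$ at distance $t$ from $p$ is no nearer to $x$ than $p$ is. Hence (1) gives

$$
\cos d(x,p)\sin l\ge\cos d(x,p)\sin(l-t)+\cos d(x,z)\sin t.
$$

Equality holds at $t=0$, so the derivative of the right-hand side at $t=0$ is nonpositive. This is the assertion. □

For $t\in[0,\pi/2[$, put

$$
\varphi(t)=\tan t\sin t=\sec t-\cos t,\qquad\text{so that}\qquad\varphi'(t)=(\sec^2t+1)\sin t.
$$

Both $\varphi$ and $\varphi'$ are continuous and strictly increasing. If $f:X\to\,]-\infty,+\infty]$ is proper, lower semicontinuous, and convex, then for each $x\in X$ the function $f+\varphi(d(x,\cdot))$ has exactly one minimizer [8, Theorem 4.2]. This point is denoted by $J_fx$, and $J_f$ is called the *resolvent* of $f$. Since $f$ is proper, $f(J_fx)$ is finite.

**Lemma 3.** *Let $f$ be as above, let $z$ be a minimizer of $f$, and let $x\in X$. Then*

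$$
d(J_fx,z)\le d(x,z)\qquad\text{and}\qquad f(J_fx)-f(z)\le\varphi'(d(x,J_fx))\,d(J_fx,z).
$$

*Proof.* Put $r=d(x,J_fx)$ and $w_t=(1-t)J_fx\oplus tz$ for $t\in[0,1]$. The convexity of $f$ and the definition of $J_fx$ give

$$
0\le t\,(f(J_fx)-f(z))\le f(J_fx)-f(w_t)\le\varphi(d(x,w_t))-\varphi(r). \tag{2}
$$

Thus $d(x,w_t)\ge r$, that is, $J_fx$ is a point of $[J_fx,z]$ nearest to $x$. Lemma 2 yields $\cos d(x,z)\le\cos d(J_fx,z)$, which is the first inequality.

By the triangle inequality, the right-hand side of (2) is at most $\varphi(r+t\,d(J_fx,z))-\varphi(r)$ for small $t>0$. Dividing by $t$ and letting $t\downarrow0$ gives the second inequality. □

## 3 Approximation of a minimizer with errors

We now state and prove Kimura's theorem, with the range of the second estimate made explicit.

**Theorem 4.** *Let $X$ be an admissible complete* CAT(1) *space in which the half-space $\{z\in X:d(v,z)\le d(w,z)\}$ is convex for all $v,w\in X$. Let $f:X\to\,]-\infty,+\infty]$ be a proper lower semicontinuous convex function whose set $S$ of minimizers is nonempty. Take $\{\alpha_n\}\subset[0,1[$ with $\alpha_0=\sup_n\alpha_n<1$ and $\{\epsilon_n\}\subset[0,\pi/4[$, and write*

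$$
\epsilon_0=\limsup_{n\to\infty}\epsilon_n,\qquad\rho=\frac{2\epsilon_0}{1-\alpha_0}.
$$

*Starting from $x_1=u\in X$ and $C_1=X$, choose successively*

$$
\begin{aligned}
y_n&=\alpha_nx_n\oplus(1-\alpha_n)J_fx_n,\\
C_{n+1}&=\{z\in C_n:d(y_n,z)\le d(x_n,z)\},\\
x_{n+1}&\in C_{n+1}\ \text{ with }\ \cos d(u,x_{n+1})\ge\cos d(u,C_{n+1})\cos\epsilon_{n+1}.
\end{aligned}
$$

*These choices are always possible, and the following hold.*

(i) $\displaystyle\limsup_{n\to\infty}d(x_n,J_fx_n)\le\rho$.

(ii) *If $\rho<\pi/2$, then for $p\in S$,*

$$
\begin{aligned}
f(p)\le\liminf_{n\to\infty}f(J_fx_n)\le\limsup_{n\to\infty}f(J_fx_n)
&\le f(p)+\frac\pi2(\sec^2\rho+1)\sin\rho\\
&\le f(p)+\pi(\sec^2\rho+1)\sin\frac\rho2.
\end{aligned}
$$

(iii) *If $\epsilon_0=0$, then $x_n\to P_Su$.*

*Proof.* For $z\in S$, Lemma 3 and the convexity of balls give $d(y_n,z)\le d(x_n,z)$. By induction, each $C_n$ is a closed convex set containing $S$, and $p_n=P_{C_n}u$ is a permissible choice for $x_n$. So the scheme is well defined.

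The numbers $c_n=\cos d(u,p_n)$ are nonincreasing and at least $\cos d(u,S)>0$, so they have a positive limit. For $m\ge n$, both $x_n$ and $p_m$ belong to $C_n$, and Lemma 2 gives

$$
\cos d(p_n,x_n)\ge\frac{\cos d(u,x_n)}{c_n}\ge\cos\epsilon_n,\qquad\cos d(p_n,p_m)\ge\frac{c_m}{c_n}.
$$

Hence $d(p_n,x_n)\le\epsilon_n$, and $\{p_n\}$ is a Cauchy sequence. Its limit $q$ lies in every $C_n$ and satisfies

$$
d(u,q)\le d(u,S),\qquad\limsup_{n\to\infty}d(x_n,q)\le\epsilon_0. \tag{3}
$$

Put $r_n=d(x_n,J_fx_n)$. Since $q\in C_{n+1}$,

$$
(1-\alpha_0)r_n\le d(x_n,y_n)\le d(x_n,q)+d(y_n,q)\le2d(x_n,q),
$$

and (i) follows from (3).

For $p\in S$, Lemma 3 and admissibility give

$$
0\le f(J_fx_n)-f(p)\le\frac\pi2\varphi'(r_n). \tag{4}
$$

As $\varphi'$ is continuous and increasing on $[0,\pi/2[$, assertion (ii) follows from (i) and $\sin\rho\le2\sin(\rho/2)$.

Finally, let $\epsilon_0=0$. Then $x_n\to q$ by (3), $J_fx_n\to q$ by (i), and $f(J_fx_n)\to\min f$ by (ii). Lower semicontinuity gives $q\in S$, and the first inequality in (3) shows that $q=P_Su$. □

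We close by examining the condition $\rho<\pi/2$. The last bound in (ii) is the one stated in [7]. Estimate (4) holds for all values of the parameters, but for a fixed $\rho\ge\pi$ the following example shows that $\limsup_nf(J_fx_n)-\min f$ can be arbitrarily large.

Take $r\in\,]1,\pi/2[$, and put $s=\pi/(4\rho)\le1/4$ and $h=(\pi/2-r)/2$. Form a tree $X$ by gluing, at a common endpoint $o$, segments $[o,a_1],[o,a_2],\dots$ of length $s$ and one segment $[o,e]$ of length $r+h-s$. This is an admissible complete CAT(1) space. Its half-spaces are subtrees and hence convex. Let

$$
f=\varphi'(r)\,d(\cdot,e),\qquad u=a_1,\qquad\alpha_n=1-\frac{2s}{r},\qquad\epsilon_n=\frac{\rho s}{r}.
$$

Then $2s<\epsilon_n<\pi/4$ and $2\epsilon_0/(1-\alpha_0)=\rho$. The function $t\mapsto\varphi'(r)(r+h-t)+\varphi(t)$ is least at $t=r$, so $J_fa_n$ is the point of $[a_n,e]$ at distance $r$ from $a_n$.

If $x_n=a_n$, then $o$ is the midpoint of $[x_n,y_n]$, and $C_{n+1}$ is obtained from $C_n$ by deleting $[o,a_n]\setminus\{o\}$. Since $d(u,a_{n+1})=2s<\epsilon_{n+1}$, we may choose $x_{n+1}=a_{n+1}$. For the resulting sequence,

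$$
f(J_fx_n)-\min f=h\,\varphi'(r)\ge\frac{h\sin r}{\sin^2(2h)}\ge\frac{\sin r}{4h}\qquad(n\in\mathbb N),
$$

and the right-hand side tends to infinity as $r\uparrow\pi/2$.

Thus the bound printed in [7] is valid for $\rho<\pi/2$, undefined at $\rho=\pi/2$, and false for every $\rho\ge\pi$ at which it is defined. We do not decide the range $\pi/2<\rho<\pi$, which the argument of [7] does not cover either.

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient flows in metric spaces and in the space of probability measures*, 2nd ed., Birkhäuser, Basel, 2008.

[2] M. R. Bridson and A. Haefliger, *Metric spaces of non-positive curvature*, Springer-Verlag, Berlin, 1999.

[3] R. Espínola and A. Fernández-León, *CAT(k)-spaces, weak convergence and fixed points*, J. Math. Anal. Appl. **353** (2009), 410–427.

[4] R. Espínola and A. Nicolae, *Proximal minimization in CAT(κ) spaces*, J. Nonlinear Convex Anal. **17** (2016), 2329–2338.

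[5] T. Ibaraki and S. Saejung, *On shrinking projection method for cutter type mappings with nonsummable errors*, J. Inequal. Appl. **2023** (2023), Paper No. 92.

[6] Y. Kimura, *A shrinking projection method for nonexpansive mappings with nonsummable errors in a Hadamard space*, Ann. Oper. Res. **243** (2016), 89–94.

[7] Y. Kimura, *Resolvents of convex functions and the shrinking projection method on geodesic spaces*, RIMS Kôkyûroku **2065** (2018), 1–8.

[8] Y. Kimura and F. Kohsaka, *Spherical nonspreadingness of resolvents of convex functions in geodesic spaces*, J. Fixed Point Theory Appl. **18** (2016), 93–115.

[9] Y. Kimura and F. Kohsaka, *The proximal point algorithm in geodesic spaces with curvature bounded above*, arXiv:1704.05721 (2017).

[10] Y. Kimura and K. Satô, *Convergence of subsets of a complete geodesic space with curvature bounded above*, Nonlinear Anal. **75** (2012), 5079–5085.

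[11] F. Lauster and D. R. Luke, *Convergence of proximal splitting algorithms in CAT(κ) spaces and beyond*, arXiv:2105.05691 (2021).

[12] W. Takahashi, Y. Takeuchi, and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.
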